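\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sB}{\mathsf B}
\newcommand{\eps}{\varepsilon}

\title{\Large Bayes-optimal sequential label acquisition\\ for arbitrary decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact first-order Bayes excess risk of optimal sequential
label acquisition in regular parametric multiclass models. No condition is
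placed on the decision boundary. The features may be continuous, discrete or
singularly distributed, and the Bayes faces may touch or coincide. We replace
the curvature matrix of zero--one risk by a matrix-valued measure on the
parameter space, and show that the optimal constant is the integral of a local
design criterion against this measure. The lower bound covers every sequential
acquisition rule with a fixed labeling budget and every classifier. It is
attained by one two-stage procedure, simultaneously for all continuous,
compactly supported prior densities. Two stages suffice because the curvature
is almost everywhere either that of a quadratic loss or of rank one. Under a
mild condition on ties, the theorem holds for general decision problems whose
risk is smooth in the parameter. Optimal design for estimation and best-arm
identification are its two extreme cases.
\end{abstract}

\noindent\textbf{Keywords:} active learning; Bayes risk; classification risk;
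optimal design; rank-one theorem; sequential design.

\section{Introduction}\label{sec:intro}

An investigator who holds $n$ feature vectors and can pay for $\rho n$ class
labels may buy the labels one at a time, letting each answer guide the next
request. Given a prior distribution, the best way of doing so is the solution
of a dynamic program, which is almost never computable
\citep{chernoff1959,chaloner1995}. We ask what classification risk this
optimal procedure achieves, and how much of its adaptivity is needed.

For locally quadratic losses the answer is well understood. A pilot sample
locates the parameter, and the remaining observations follow a locally optimal
design \citep{chernoff1953,chaudhuri2015}. Efficiency bounds for estimation
that allow arbitrary adaptive assignment are given by \citet{armstrong2022}.
Zero--one risk is locally quadratic when the decision boundary is regular
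\citep{efron1975,mussmann2018}. For multiclass models, \citet{sm2026a} express
its curvature $H_R$ as an integral over the active Bayes faces.
\citet{sm2026b} then minimize $\tr\{H_RI(a)^{-1}\}$ over acquisition
probabilities $a$, where $I(a)$ is the Fisher information, and attain the
minimum in two stages. \citet{sm2026c} extend the criterion to annotators who
may abstain.

\citet{sm2026b} leave open both fully sequential designs and nonregular
decision surfaces. The two questions are linked. Suppose that the features are
categorical. Then $H_R=0$ at almost every parameter value, and the criterion
does not distinguish between designs. The Bayes excess risk is nevertheless of
order $n^{-1}$. It comes from parameter values within $n^{-1/2}$ of a tie
between two classes, where the loss is far from quadratic. A small pilot cannot
see the parameter on this scale. A sequential rule can, and its allocation may
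remain random in the limit \citep{hirano2023}. It is therefore unclear whether
the two-stage principle survives.

A separate literature treats problems with finitely many decisions.
\citet{kiefer1963} proved the optimality of two-stage designs, combined with
sequential stopping, for separated hypotheses. Without separation, the closest
results concern the choice of the best of several arms.
\citet{adusumilli2022} proved that a fixed allocation is minimax for two arms.
\citet{komiyama2024} found the Bayes simple regret for Bernoulli arms up to a
constant factor, and \citet{kato2025} gave matching constants. In these
problems the ties lie on finitely many hyperplanes. In classification they may
be dense or fractal, and they may be superimposed on a smooth curvature.

We give one answer for all of these cases. The risk of a regular parametric
classification problem has a curvature $\sH$ that is a matrix-valued
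\emph{measure} on the parameter space. Write $\sH=M\nu$, where $\nu=\tr\sH$.
For every continuous, compactly supported prior density $\pi$, we prove that
\begin{equation}\label{eq:headline}
\lim_{n\to\infty}2n\times\{\text{smallest Bayes excess risk}\}
=\int\pi(\theta)\,\inf_a\tr\{M(\theta)I(a;\theta)^{-1}\}\,\nu(d\theta).
\end{equation}
On the left, all sequential acquisition rules and all classifiers compete. On
the right, $a$ ranges over the designs that meet the budget at $\theta$. The
limit is attained by a two-stage procedure that does not use $\pi$.

The absolutely continuous part of $\sH$ has density $H_R$. It can be handled by
the van Trees inequality \citep{gill1995}. The main difficulty is the singular
part. By a theorem of \citet{alberti1993}, this part has rank one. Locally,
only one linear function of the parameter then matters, and design duality
\citep{elfving1952} supplies a least favorable line. Along that line we bound
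the excess risk from below by a mixture of two-point testing errors, in the
spirit of \citet{schervish1989}. No sequential rule can do asymptotically
better in these tests than the best fixed design. The separate tools are known.
To our knowledge, their combination and the limit \eqref{eq:headline} are new.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:curv}
introduces the curvature measure. Section~\ref{sec:main} states the main
theorem. Section~\ref{sec:two} describes the two-stage procedure, and
Section~\ref{sec:special} evaluates the limit in several models.
Sections~\ref{sec:disc} and~\ref{sec:conc} comment on the results. All proofs
are in the Supplementary Material.

\section{Sequential label acquisition and classification risk}\label{sec:model}

Let $\Theta\subseteq\mathbb R^d$ be open. The features $Y_1,\dots,Y_n$ are
independent, with density $p_\theta$ relative to an arbitrary $\sigma$-finite
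measure $dy$ on a Euclidean space. The density need not depend on $\theta$. We
allow $q$ kinds of measurement. Measurement $j$ on a unit with feature $y$
returns a response $Z$ with conditional density $\tau_j(z\mid y;\theta)$,
independently across units. Label acquisition is the case $q=1$ with
$Z\in\{1,\dots,g\}$.

Fix $\rho\in(0,1]$. A \emph{sequential procedure} sees all the features and an
independent random seed. It then makes at most $\rho n$ queries, at most one
per unit. Each query is a measurable function of everything seen so far.
Finally it returns a decision $\widehat\delta_n$ in a set $\cD$. The procedure
is \emph{two-stage} if it makes its queries in two batches.

A decision $\delta$ has risk $R(\theta,\delta)$ and excess risk
\[
\cE(\theta,\delta)=R(\theta,\delta)-R^*(\theta),\qquad
R^*(\theta)=\min_{\delta\in\cD}R(\theta,\delta).
\]
The following conditions are in force throughout.
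\begin{enumerate}
\item[(A1)] The maps $\theta\mapsto\sqrt{p_\theta}$ and
$\theta\mapsto\sqrt{p_\theta\tau_j}$ are continuously differentiable in $L^2$.
\end{enumerate}
Denote the corresponding scores by $S$ and $S+S_j$. Put
$I_Y(\theta)=E_\theta(SS^\top)$ and
$J_j(y;\theta)=E_\theta(S_jS_j^\top\mid Y=y)$.
\begin{enumerate}
\item[(A2)] The joint laws $p_\theta\tau_1,\dots,p_\theta\tau_q$ determine
$\theta$, and $I_Y(\theta)+\sum_jE_\theta J_j(Y;\theta)\succ0$.
\item[(A3)] The set $\cD$ is a compact metric space, and $R$,
$\nabla_\theta R$ and $\nabla_\theta^2R$ are continuous on $\Theta\times\cD$.
For almost every $\theta$, the matrix $\nabla^2_\theta R(\theta,\delta)$ is the
same for all minimizers $\delta$ of $R(\theta,\cdot)$.
\end{enumerate}
The last requirement holds, for example, if the optimal decision is unique for
almost every $\theta$. For classification it holds automatically. Here $\cD$
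consists of all randomized classifiers $\delta=(\delta_1,\dots,\delta_g)$, and
\[
R(\theta,\delta)=1-\sum_{k=1}^g\int\delta_k(y)\,r_k(y;\theta)\,dy,\qquad
r_k(y;\theta)=p_\theta(y)\Pr\nolimits_\theta(Z=k\mid Y=y).
\]

\begin{proposition}\label{prop:class}
Suppose that each $r_k(y;\cdot)$ is twice continuously differentiable, and that
$r_k$ and its first two derivatives are bounded, locally in $\theta$, by an
integrable function of $y$. Then the classification problem satisfies
\textup{(A3)}.
\end{proposition}

Thus (A1)--(A3) say nothing about the Bayes boundary. They hold for Gaussian
linear and quadratic discrimination. They also hold for multinomial logistic
regression with any bounded covariate distribution whose second-moment matrix
is nonsingular.

A \emph{design} is a vector $a=(a_1,\dots,a_q)$ of nonnegative measurable
functions of $y$ with $|a|=\sum_ja_j\le1$. It gives measurement $j$ to a unit
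with probability $a_j(Y)$, and its information is
\[
I(a;\theta)=I_Y(\theta)+\sum_jE_\theta\{a_j(Y)J_j(Y;\theta)\}.
\]
Let $\cI(\theta)=\{I(a;\theta):E_\theta|a(Y)|\le\rho\}$. The uniform design
$u_j\equiv\rho/q$ has $I(u;\theta)\succ0$, but other designs may be singular.
For $M\succeq0$ and $w\in\mathbb R^d$, define
\[
\Phi^\star(\theta,M)=\inf_{I\in\cI(\theta),\,I\succ0}\tr(MI^{-1}),\qquad
i_w(\theta)=\sup_{I\in\cI(\theta)}w^\top Iw .
\]
The oracle value of \citet{sm2026b} is $\Phi^\star(\theta,H_R)$.

\begin{proposition}\label{prop:design}
The sets $\cI(\theta)$ are compact and convex, and they vary continuously in
the Hausdorff metric. The function $\Phi^\star$ is finite and continuous, and
it is homogeneous of degree one in $M$. For every $e\in\mathbb R^d$,
\begin{equation}\label{eq:dual}
\Phi^\star(\theta,ee^\top)=\sup_{w\ne0}\frac{(e^\top w)^2}{i_w(\theta)} .
\end{equation}
\end{proposition}

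Both propositions are proved in Supplementary Section~\ref{supp:model}.

\section{The classification-risk curvature measure}\label{sec:curv}

Fix a measurable choice $\delta_\theta$ of optimal decisions. In classification
this is the plug-in Bayes rule. For $\theta\notin\Theta$, let $\delta_\theta$
be any fixed decision. Put
$A(\theta)=\nabla_\theta^2R(\theta,\delta)|_{\delta=\delta_\theta}$.

On a closed ball in $\Theta$, the functions $R(\theta,\delta)-C\|\theta\|^2$
are all concave for some constant $C$, and hence so is their minimum. The
distributional Hessian $D^2R^*$ is therefore a locally finite matrix-valued
measure. We define the \emph{curvature measure} by
\begin{equation}\label{eq:H}
\sH(d\theta)=A(\theta)\,d\theta-D^2R^*(d\theta).
\end{equation}
Let $\nu=\tr\sH$ and $M=d\sH/d\nu$. Let $\nu^s$ be the part of $\nu$ that is
singular to Lebesgue measure, and let $H_R(\theta)$ be the density of the
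absolutely continuous part of $\sH$. Measures converge \emph{vaguely} if the
integrals of all continuous, compactly supported functions converge.

\begin{proposition}\label{prop:curv}
The curvature measure has the following properties.
\begin{enumerate}
\item[(i)] For each $z\in\mathbb R^d$, as $\eps\to0$,
\[
2\eps^{-2}\,\cE(\theta,\delta_{\theta+\eps z})\,d\theta\longrightarrow
z^\top\sH(d\theta)z\quad\text{vaguely}.
\]
In particular, $\sH\succeq0$. For every compact $K\subset\Theta$ there is a
constant $C_K$ such that
$\int_K\cE(\theta,\delta_{\theta+z})\,d\theta\le C_K\|z\|^2$ for all $z$.
\item[(ii)] For almost every $\theta$,
$\cE(\theta,\delta_{\theta+h})=\frac12h^\top H_R(\theta)h+o(\|h\|^2)$.
\item[(iii)] For $\nu^s$-almost every $\theta$, the matrix $M(\theta)$ has rank
one.
\end{enumerate}
\end{proposition}

Supplementary Section~\ref{supp:curv} contains the proof.

By part~(ii), $H_R$ agrees with the active-face integral of \citet{sm2026a} at
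almost every point where their expansion applies. The singular part is
invisible in that pointwise expansion, and it can be very irregular. For
example, let $Y$ be scalar and let the log-odds of the first of two classes be
$y-\theta$. Then $\sH$ is one half of the distribution of $Y$, which may be any
probability measure.

\section{Classification-risk-optimal sequential acquisition}\label{sec:main}

We summarize a procedure by its normalized risk measure
\[
\mu_n(d\theta)=2n\,E_\theta\{\cE(\theta,\widehat\delta_n)\}\,d\theta .
\]
Its Bayes excess risk under a prior density $\pi$ is
$(2n)^{-1}\int\pi\,d\mu_n$. The benchmark for $\mu_n$ is the measure
$\sB(d\theta)=\Phi^\star\{\theta,M(\theta)\}\,\nu(d\theta)$. By homogeneity,
\begin{equation}\label{eq:B}
\sB(d\theta)=\Phi^\star\{\theta,H_R(\theta)\}\,d\theta
+\Phi^\star\{\theta,M(\theta)\}\,\nu^s(d\theta).
\end{equation}

\begin{theorem}\label{thm:main}
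Assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item[(i)] For every sequence of sequential procedures and every open
$U\subseteq\Theta$,
\[
\liminf_{n\to\infty}\mu_n(U)\ge\sB(U).
\]
\item[(ii)] There is a sequence of two-stage procedures for which
$\mu_n\to\sB$ vaguely on $\Theta$.
\item[(iii)] For every continuous prior density $\pi$ with compact support in
$\Theta$,
\[
\inf\int\pi(\theta)\,E_\theta\{\cE(\theta,\widehat\delta_n)\}\,d\theta
=\frac1{2n}\int\pi\,d\sB+o(n^{-1}),
\]
where the infimum is over all sequential procedures. The procedures in
\textup{(ii)} attain this expansion for every such $\pi$.
\end{enumerate}
\end{theorem}

Part~(i) is proved in Supplementary Section~\ref{supp:lower}, and the other
parts in Supplementary Section~\ref{supp:upper}.

When $\nu^s=0$, the theorem shows that the oracle coefficient of
\citet{sm2026b} cannot be improved on average by any sequential design or any
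classifier. In general a second term of the same order must be added. That term
involves only rank-one targets. By \eqref{eq:dual}, it is the cost of the
hardest one-dimensional subproblem.

\section{Two-stage acquisition}\label{sec:two}

An optimal procedure cannot in general use $H_R$ at the pilot estimate, because
this would miss the singular part. We use instead the mass that $\sH$ gives to
a small cube containing the pilot estimate.

Fix a compact set $K\subset\Theta$ and a number $\eta\in(0,1/4)$. Take a grid
of half-open cubes of small side $\Delta$, shifted so that their boundaries are
$\nu$-null. For each cube $Q$ that meets $K$, with center $\theta_Q$, choose a
design $a_Q^\star$ such that $E_{\theta_Q}|a_Q^\star|\le\rho$,
$I(a_Q^\star;\theta_Q)\succ0$ and
\begin{equation}\label{eq:cell}
\tr\{\sH(Q)I(a_Q^\star;\theta_Q)^{-1}\}
\le\Phi^\star\{\theta_Q,\sH(Q)\}+\eta\,\nu(Q).
\end{equation}
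This is the convex design problem of \citet{sm2026b} with target matrix
$\sH(Q)$. Put $a_Q=(1-2\eta)a_Q^\star+\eta u$. For large $n$, proceed as
follows.
\begin{enumerate}
\item Apply the uniform design to the first $\lceil\sqrt n\rceil$ units.
Compute a pilot estimate in $K$, and let $Q$ be the cube that contains it.
\item Apply $a_Q$ independently to the other units, and compute an estimate
$\widehat\theta$ from these units. If the requested batch would exceed the
budget, omit it and return any decision.
\item Return $\delta_{\widetilde\theta}$, where
$\widetilde\theta=\widehat\theta+\sqrt{\eta/n}\,\zeta$ and
$\zeta\sim N(0,\Id)$ is independent of the data.
\end{enumerate}
Both estimators are constructed in Lemma~\ref{lem:est}. The perturbation in
Step~3 gives the estimation error a density, which we use when integrating
against a singular measure.

\begin{proposition}\label{prop:two}
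For every compact $K\subset\Theta$ and every $\gamma>0$, one can choose $\eta$
and $\Delta$ so that this procedure satisfies
$\limsup_n\mu_n(K)\le\sB(K)+\gamma$.
\end{proposition}

Supplementary Section~\ref{supp:upper} contains the proof. The procedures of
Theorem~\ref{thm:main}(ii) are obtained by letting $K\uparrow\Theta$ and
$\eta,\Delta\to0$ slowly with $n$.

\section{Discrete-feature and Gaussian specializations}\label{sec:special}

\subsection{Discrete features}

Let the feature space be countable, with $dy$ the counting measure. For each
feature value $y$, the active faces now lie in the parameter space:
\[
F_{kl}(y)=\{\theta:r_k(y;\theta)=r_l(y;\theta)>r_m(y;\theta)
\text{ for all }m\ne k,l\}.
\]
Write $b_{kl}=\nabla_\theta\{r_k(y;\theta)-r_l(y;\theta)\}$, and let $d\sigma$
denote $(d-1)$-dimensional Hausdorff measure.

\begin{corollary}\label{cor:discrete}
In the setting of Proposition~\ref{prop:class}, suppose for each $y$ that
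$b_{kl}\ne0$ wherever $r_k=r_l$, and that three-way ties form a $\sigma$-null
set. Then
\[
\int\pi\,d\sB=\sum_y\sum_{k<l}\int_{F_{kl}(y)}\pi(\theta)\,
\frac{\Phi^\star(\theta,b_{kl}b_{kl}^\top)}{\|b_{kl}\|}\,d\sigma(\theta).
\]
\end{corollary}

Supplementary Section~\ref{supp:discrete} contains the proof.

The two extra conditions hold in multinomial logistic regression with nonzero
covariate vectors. The faces may be dense in $\Theta$. For a regular boundary,
one design has to serve all the active faces at once. Here the minimization
lies \emph{inside} both sums, so each feature value and each pair of classes
receives its own optimal design. The pilot identifies the comparison that is in
doubt, and the rest of the budget is spent on that comparison.

The same calculation applies to choosing the best of $d$ arms from a regular
exponential family with means $\theta_k$ and variance function $v$. Take no
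features, $q=d$, $\rho=1$, and $\theta_k$ in place of $r_k$. On $F_{kl}$ we
have $\Phi^\star(\theta,b_{kl}b_{kl}^\top)=4v(\theta_k)$. The optimal Bayes
simple regret is therefore
$\sqrt2\,n^{-1}\sum_{k<l}\int_{F_{kl}}v(\theta_k)\pi\,d\sigma+o(n^{-1})$. This
is the problem studied by \citet{komiyama2024} and \citet{kato2025}.

\subsection{Gaussian discrimination with coincident classes}

A singular part also occurs with continuous features. Take two classes with
known equal probabilities, and let $Y\mid Z=k\sim N(\theta_k,1)$. Write $\phi$
for the standard normal density and $\Psi$ for its upper tail. Then
$R^*=\Psi(|\theta_1-\theta_2|/2)$. The singular part of $\sH$ is
$\phi(0)\,bb^\top dt$ on the diagonal $\theta=(t,t)$, where $b=(1,-1)^\top$. On
the diagonal,
\[
I(a;\theta)=\tfrac14\mathbf 1\mathbf 1^\top
+\tfrac14E\{a(Y)(Y-t)^2\}\,bb^\top ,
\]
so $b^\top I(a;\theta)^{-1}b=4/E\{a(Y)(Y-t)^2\}$. The best design labels the
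points with $|Y-t|>c$, where $\Psi(c)=\rho/2$. Hence
\[
\int\pi\,d\sB=\int\pi(\theta)\,\Phi^\star\{\theta,H_R(\theta)\}\,d\theta
+\frac{4\phi(0)}{\rho+2c\phi(c)}\int\pi(t,t)\,dt .
\]
The second term is the cost of learning which class lies on which side of the
boundary. It is minimized by labeling the observations farthest from the
boundary.

\section{Discussion}\label{sec:disc}

The limit is not continuous in the geometry. Consider estimating $d$ normal
means in a cube under squared error, with unit variances, one mean measured per
unit, and $\rho=1$. Then $\sH=2\,\Id\,d\theta$, and the optimal Bayes risk is
asymptotic to $d^2/n$. Now require the answer to lie on a grid of spacing $s$.
The curvature becomes $2s\,e_je_j^\top d\sigma$ on each hyperplane midway
between grid values of the $j$th coordinate. Since
$\Phi^\star(\theta,e_je_j^\top)=1$, the coefficient of $1/n$ in the excess risk
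tends to $d$ as $s\to0$, rather than to $d^2$. The convergence in
Theorem~\ref{thm:main} is therefore not uniform over decision problems.

The form of the budget also matters. Our lower bound for the first term of
\eqref{eq:B} uses only the expected number of queries. The bound for the second
term uses the fixed limit $\rho n$. The reason can be seen in deciding the sign
of the drift $h$ of a Brownian motion, with loss $|h|$ for an error. Observing
for unit time gives an integrated loss of $1/2$. Stopping on exit from $(-1,1)$
takes at most unit time on average, and gives
$\int|h|(1+e^{2|h|})^{-1}dh\approx0.411$.

The results concern correctly specified models of fixed dimension. We give no
rates for the tuning constants. For continuous priors without compact support
the lower bound remains valid, but attaining it requires control of the model
near the boundary of $\Theta$.

\section{Conclusion}\label{sec:conc}

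To first order, the value of the Bayes sequential acquisition problem is the
integral of a local design criterion against the curvature measure of the risk.
This holds whatever the geometry of the decision boundary, and two batches of
labels are enough to attain it.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Model and design results}\label{supp:model}

\subsection*{Proof of Proposition~\ref{prop:class}}

Give $\cD$ the weak-$*$ topology of $L^\infty(dy)^g$. It is compact, and it is
metrizable because $L^1(dy)$ is separable. By dominated convergence, $r_k$ and
its first two derivatives are continuous maps from $\Theta$ to $L^1$. This
gives the joint continuity in (A3).

The gradient of a $C^1$ function vanishes almost everywhere on the zero set of
that function. Applying this twice shows, for each $y$, that
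$\nabla^2r_k=\nabla^2r_l$ at almost every $\theta$ with $r_k=r_l$. By Fubini's
theorem, for almost every $\theta$, tied classes have equal Hessians at almost
every $y$. An optimal classifier uses only classes that tie for the maximum. So
all optimal classifiers have the same $\nabla_\theta^2R$. $\square$

\subsection*{Information under sequential acquisition}

Write $s=\sqrt{p_\theta}$ and $t=\sqrt{\tau_j}$, and use primes for their
values at $\theta+h$. We have $s(t'-t)=(s't'-st)-t'(s'-s)$. The right side has
$L^2$ norm $O(\|h\|)$, so $\int(t'-t)^2dz\to0$ in $P_\theta$-probability. By
(A1) and dominated convergence, $t'(s'-s)=\frac12h^\top Sst+o(\|h\|)$ in $L^2$.
Therefore
\begin{equation}\label{eq:dqm}
E_\theta\int\bigl(t'-t-\tfrac12h^\top S_jt\bigr)^2dz=o(\|h\|^2).
\end{equation}
Since $2\int t(t'-t)\,dz=-\int(t'-t)^2dz$, it also follows that
$E_\theta(S_j\mid Y)=0$.

Let $P_\theta^n$ be the law of the seed, features, queries and answers of a
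sequential procedure.

\begin{lemma}\label{lem:info}
The root density of $P^n_\theta$ is continuously differentiable in $L^2$, and
its Fisher information belongs to $n\cI(\theta)$.
\end{lemma}

\begin{proof}
There are finitely many possible ordered lists of queries. For each list, the
root density is a product of $n$ root densities from (A1) in separate
variables, multiplied by an indicator that does not involve $\theta$. This
proves differentiability. The score is $\sum_iS(Y_i)$ plus the sum of the
scores $S_j$ of the successive answers. These terms are martingale differences.
The information is therefore $nI(\bar a;\theta)$, where
\[
\bar a_j(y)=\frac1n\sum_{i=1}^n
\Pr\nolimits_\theta(\text{unit $i$ receives measurement $j$}\mid Y_i=y).
\]
This is a design with $E_\theta|\bar a|\le\rho$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:design}}

The feasible designs form a convex, weak-$*$ compact set, on which
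$a\mapsto I(a;\theta)$ is affine and continuous. So $\cI(\theta)$ is compact
and convex. Let $\dot s$ and $\dot s_j$ be the derivatives in (A1). Then
\[
I(a;\theta)=4\int(1-|a|)\,\dot s\dot s^\top
+4\sum_j\int a_j\,\dot s_j\dot s_j^\top .
\]
Thus $I(a;\theta)$ is continuous in $\theta$, uniformly in $a$. The same is
true of $E_\theta|a|$. A design that is feasible at $\theta$ becomes feasible
at a nearby point after multiplication by a constant close to one. This proves
Hausdorff continuity.

For $I\in\cI(\theta)$ and $0<\eta<1$, put $I_\eta=(1-\eta)I+\eta I(u;\theta)$.
This is a positive-definite member of $\cI(\theta)$. The function
$\Phi_\eta(\theta,M)=\min_I\tr(MI_\eta^{-1})$ is continuous, and
$\Phi^\star\le\Phi_\eta\le\Phi^\star/(1-\eta)$. Also
$\Phi^\star\le\tr\{MI(u;\theta)^{-1}\}$. Hence $\Phi^\star$ is a locally
uniform limit of continuous functions. Homogeneity is clear.

Finally, put $F(I)=\sup_w(2e^\top w-w^\top Iw)$. This equals $e^\top I^{-1}e$
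when $I\succ0$, and $F(I_\eta)\le F(I)/(1-\eta)$ for all $I\in\cI(\theta)$. So
$\Phi^\star(\theta,ee^\top)=\inf_{\cI(\theta)}F$. By the minimax theorem this
equals $\sup_w\{2e^\top w-i_w(\theta)\}$. Optimizing the scale of $w$ gives
\eqref{eq:dual}. $\square$

\section{Properties of the curvature measure}\label{supp:curv}

We use two published theorems.

\emph{Alexandrov's theorem} \citep[Theorem~14.25]{villani2009}. Let $F$ be
concave, and let $B$ be the density of the absolutely continuous part of
$D^2F$. At almost every $\theta$,
\[
F(\theta+h)=F(\theta)+h^\top\nabla F(\theta)+\tfrac12h^\top B(\theta)h+o(\|h\|^2),
\]
and every supergradient at $\theta+h$ equals
$\nabla F(\theta)+B(\theta)h+o(\|h\|)$.

\emph{Alberti's theorem} \citep{alberti1993}. Let a vector field have locally
bounded variation, and let $D^s$ be the singular part of its derivative. Then
the matrix $dD^s/d|D^s|$ has rank one $|D^s|$-almost everywhere.

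\subsection*{Proof of Proposition~\ref{prop:curv}}

Put $G(\theta)=\nabla_\theta R(\theta,\delta)|_{\delta=\delta_\theta}$. This is
a supergradient of the semiconcave function $R^*$, and it equals $\nabla R^*$
almost everywhere. Expanding $R(\cdot,\delta_{\theta+z})$ about $\theta+z$
gives
\begin{equation}\label{eq:taylor}
\cE(\theta,\delta_{\theta+z})=R^*(\theta+z)-z^\top G(\theta+z)-R^*(\theta)
+\tfrac12z^\top A(\theta+z)z+o(\|z\|^2).
\end{equation}
By (A3), the remainder is uniform on compact sets. For smooth $F$,
\[
F(\theta+z)-z^\top\nabla F(\theta+z)-F(\theta)
=-\int_0^1t\,z^\top\nabla^2F(\theta+tz)z\,dt .
\]
Apply this to mollifications of $R^*$, integrate against a continuous,
compactly supported $f$, and pass to the limit. With \eqref{eq:taylor}, we
obtain
\begin{align*}
\int f(\theta)\,\cE(\theta,\delta_{\theta+z})\,d\theta
={}&\frac12\int f(\theta-z)\,z^\top A(\theta)z\,d\theta\\
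&-\int_0^1t\int f(\theta-tz)\,z^\top D^2R^*(d\theta)z\,dt+o(\|z\|^2).
\end{align*}
Replacing $z$ by $\eps z$ gives the vague limit in (i). Taking $f\ge\mathbf 1_K$
gives the bound in (i) for small $z$. For other $z$ the bound holds because
$\cE$ is bounded on $K\times\cD$.

Call $\theta$ \emph{regular} if the last condition of (A3) holds at $\theta$,
and Alexandrov's expansions hold there for $R^*$ with $B=A-H_R$. Almost every
point is regular. At a regular point $A(\theta+z)\to A(\theta)$ as $z\to0$,
because every limit point of $\delta_{\theta+z}$ is optimal at $\theta$. The
right side of \eqref{eq:taylor} is then
$\frac12z^\top\{A(\theta)-B(\theta)\}z+o(\|z\|^2)$. This proves (ii).

The singular part of $\sH$ is the singular part of the derivative of
$-\nabla R^*$, a field of locally bounded variation. Alberti's theorem gives
(iii). $\square$

\section{Proof of the sequential lower bound}\label{supp:lower}

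This section proves Theorem~\ref{thm:main}(i). Write $\eps=n^{-1/2}$. We may
assume that $\liminf\mu_n(U)$ is finite. Pass to a subsequence along which the
lower limit is attained and $\mu_n$ converges vaguely on $U$ to a measure
$\mu$. Then $\mu(U)\le\liminf\mu_n(U)$. We show that the singular and
absolutely continuous parts of $\mu$ dominate the corresponding terms of
\eqref{eq:B} on $U$.

\subsection*{Two-point testing}

Fix $w\ne0$, and define
\[
\alpha_n(\theta,x)=\int\min\bigl(dP^n_{\theta+x\eps w},\,dP^n_{\theta-x\eps w}\bigr).
\]
This is the smallest sum of the two error probabilities in a test between the
two laws. It is continuous in $(\theta,x)$ by Lemma~\ref{lem:info}. The next
proof adapts the usual likelihood expansion \citep[Theorem~7.2]{vdv1998}. See
\citet{armstrong2022} for this expansion under adaptive assignment, and for the
device of adding artificial information.

\begin{lemma}\label{lem:test}
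For all $\theta\in\Theta$ and $x>0$,
$\liminf_n\alpha_n(\theta,x)\ge2\Psi\{x\,i_w(\theta)^{1/2}\}$.
\end{lemma}

\begin{proof}
Work under $P_\theta^n$ and write $i=i_w(\theta)$. Starting from the seed,
reveal the data in $2n$ steps: first the features, then the answers, and then
idle steps. Let $E_t$ denote conditional expectation given the data before
step $t$. Let $\xi_t$ be $w^\top S$ or $w^\top S_j$, evaluated at the variable
revealed in step $t$, and let $\xi_t=0$ in an idle step. Then $E_t\xi_t=0$. Put
\[
T_n=\eps\sum_t\xi_t,\qquad v_n=\eps^2\sum_tE_t\xi_t^2 .
\]
A sum of nonnegative terms over the queries is at most the corresponding sum
over all units and all measurements. The array $(\eps\xi_t)$ therefore
satisfies the Lindeberg condition.

Let $b(y)=\max_jw^\top J_j(y;\theta)w$. Choose $c\ge0$ with
$\Pr\{b(Y)>c\}\le\rho\le\Pr\{b(Y)\ge c\}$. There are at most $\rho n$ queries,
so
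\[
v_n\le w^\top I_Yw+c\rho+\frac1n\sum_{m=1}^n\{b(Y_m)-c\}_+ .
\]
The right side converges in probability to $w^\top I(a;\theta)w$, where $a$
gives the maximizing measurement to the fraction $\rho$ of units with largest
$b$. Hence $v_n\le i+o_p(1)$.

Fix a real $y$. Let $f_t$ and $f_t'$ be the conditional densities at step $t$
under $\theta$ and $\theta+y\eps w$. Put $W_t=(f_t'/f_t)^{1/2}-1$ and
\[
e_t^2=\int\bigl(\sqrt{f_t'}-\sqrt{f_t}-\tfrac12y\eps\xi_t\sqrt{f_t}\bigr)^2 .
\]
By (A1), \eqref{eq:dqm} and the same comparison of sums,
$E\sum_te_t^2\to0$. Now $E_t(W_t-\frac12y\eps\xi_t)^2\le e_t^2$, and
\[
\sum_tE_tW_t=-\frac12\sum_t\int\bigl(\sqrt{f'_t}-\sqrt{f_t}\bigr)^2
=-\frac{y^2v_n}8+o_p(1).
\]
It follows that $\sum_tW_t=yT_n/2-y^2v_n/8+o_p(1)$. The Lindeberg condition
also gives $\max_t|W_t|=o_p(1)$ and $\sum_tW_t^2=y^2v_n/4+o_p(1)$
\citep[Theorem~2.23]{hall1980}. The likelihood ratio
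$L_n(y)=\prod_t(1+W_t)^2$ therefore satisfies
\[
\log L_n(y)=yT_n-\tfrac12y^2v_n+o_p(1).
\]

Append $n$ further increments which, given the data, are independent
$N\{0,(i-v_n)_+/n\}$ variables. Let $T_n'$ be their sum. The total conditional
variance now tends to $i$ in probability. By the martingale central limit
theorem, $T_n+T_n'\to N(0,i)$ in distribution. The variable
$L_n'(y)=\exp\{yT_n'-y^2(i-v_n)_+/2\}$ has conditional mean one. Jensen's
inequality gives
\[
\alpha_n(\theta,x)\ge E\min_{y=\pm x}L_n(y)\ge E\min_{y=\pm x}L_n(y)L_n'(y).
\]
The last minimum equals $\exp\{-x|T_n+T_n'|-x^2i/2+o_p(1)\}$. Its limit in
distribution has mean $2\Psi(x\sqrt i)$, and Fatou's lemma completes the proof.
\end{proof}

\subsection*{The singular part}

The following inequality converts curvature into testing errors.

\begin{lemma}\label{lem:line}
Let $F\ge0$ be twice continuously differentiable on $[-\ell,\ell]$. Suppose
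that $F''\ge k-C$, where $k\ge0$ is a continuous function and $C\ge0$ is a
constant. Then
\[
F(0)+2C\ell^2\ge\int_0^\ell t\,\bigl[k(-t)\mathbf 1\{F'(-t)>0\}
+k(t)\mathbf 1\{F'(t)\le0\}\bigr]\,dt .
\]
\end{lemma}

\begin{proof}
Let $t_-$ be the infimum of $\{t\in[-\ell,0]:F'(t)>0\}$, and let $t_+$ be the
supremum of $\{t\in[0,\ell]:F'(t)\le0\}$. If both sets are empty, the right
side is zero. If only the first is nonempty, then $F'(t_-)\ge0$ and
\[
F(0)=F(t_-)+|t_-|F'(t_-)+\int_{t_-}^0|t|F''(t)\,dt
\ge\int_{t_-}^0|t|k(t)\,dt-C\ell^2 .
\]
The case in which only the second set is nonempty is symmetric. If both are
nonempty, then $\int_{t_-}^{t_+}k\le F'(t_+)-F'(t_-)+2C\ell\le2C\ell$, so the
right side is at most $2C\ell^2$.
\end{proof}

Fix $L>0$, an open set $U'$ with compact closure in $U$, and a continuous
$f\ge0$ with compact support in $U'$. Take $n$ large. Let
$\cE^\kappa(\cdot,\delta)$ and $k^\kappa\ge0$ be the convolutions of
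$\cE(\cdot,\delta)$ and $w^\top\sH w$ with a smooth probability density
supported in a ball of small radius $\kappa$. By \eqref{eq:H},
\[
D^2\cE(\cdot,\delta)=\sH+\{\nabla_\theta^2R(\theta,\delta)-A(\theta)\}\,d\theta .
\]
Hence $\partial_w^2\cE^\kappa\ge k^\kappa-C$ near $U'$, where $C$ depends only
on $U'$ and $w$.

Apply Lemma~\ref{lem:line} to $F(t)=\cE^\kappa(\theta+tw,\widehat\delta_n)$
with $\ell=L\eps$. Take expectations under $\theta$ and integrate against
$f(\theta)\,d\theta$. Substitute $\vartheta=\theta-tw$ in the first term on the
right, and $\vartheta=\theta+tw$ in the second. With $V_\vartheta$ denoting the
event $\{\partial_w\cE^\kappa(\vartheta,\widehat\delta_n)>0\}$, the right side
becomes
\[
\int k^\kappa(\vartheta)\int_0^{L\eps}t\,\bigl\{
f(\vartheta+tw)P^n_{\vartheta+tw}(V_\vartheta)
+f(\vartheta-tw)P^n_{\vartheta-tw}(V_\vartheta^c)\bigr\}\,dt\,d\vartheta .
\]
The two probabilities are the errors of a single test. Put
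$f_n(\vartheta)=\min_{|t|\le L\eps}f(\vartheta+tw)$. The display is then at
least
\[
\eps^2\int k^\kappa(\vartheta)\,f_n(\vartheta)
\int_0^Lx\,\alpha_n(\vartheta,x)\,dx\,d\vartheta .
\]
The factor multiplying $k^\kappa$ is continuous, has compact support and does
not depend on $\kappa$. Let $\kappa\to0$ with $n$ fixed, and multiply by $2n$.
This gives
\[
\int f\,d\mu_n+4CL^2\int f\,d\theta\ge
\int f_n(\vartheta)\Bigl\{2\int_0^Lx\,\alpha_n(\vartheta,x)\,dx\Bigr\}\,
w^\top\sH(d\vartheta)w .
\]
Let $n\to\infty$, using Lemma~\ref{lem:test} and Fatou's lemma. Since $f$ was
arbitrary, we obtain an inequality between measures on $U'$:
\[
\mu(d\theta)+4CL^2\,d\theta\ge
\Bigl[4\int_0^Lx\,\Psi\{x\,i_w(\theta)^{1/2}\}\,dx\Bigr]\,w^\top\sH(d\theta)w .
\]
Taking singular parts removes the term $4CL^2d\theta$. Now let $L\to\infty$,
and note that $4\int_0^\infty x\Psi(x)\,dx=1$. As $U'$ was arbitrary, the
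singular part $\mu^s$ of $\mu$ satisfies
\[
\mu^s(d\theta)\ge\frac{w^\top M(\theta)w}{i_w(\theta)}\,\nu^s(d\theta)
\quad\text{on }U .
\]
This holds for each $w$ in a countable dense set, so it holds with the supremum
over $w$ as the density. By Proposition~\ref{prop:curv}(iii), $M(\theta)$ has
the form $ee^\top$ for $\nu^s$-almost every $\theta$. Equation~\eqref{eq:dual}
now gives
\begin{equation}\label{eq:sing}
\mu^s(d\theta)\ge\Phi^\star\{\theta,M(\theta)\}\,\nu^s(d\theta)\quad\text{on }U .
\end{equation}

\subsection*{The absolutely continuous part}

\begin{lemma}\label{lem:quad}
Let $\theta$ be regular in the sense of Section~\ref{supp:curv}, and put
$T=H_R(\theta)^{1/2}$. Fix $L,\eta>0$. For all large $n$ and every
$\delta\in\cD$, there is $\beta\in\mathbb R^d$ such that
\[
2n\,\cE(\theta+\eps h,\delta)\ge\|Th-\beta\|^2-\eta\qquad\text{whenever }\|h\|\le L.
\]
\end{lemma}

\begin{proof}
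Suppose that the claim fails for decisions $\delta_n$ along a subsequence. Put
$\psi_n(h)=2n\,\cE(\theta+\eps h,\delta_n)$. Failure for $\beta=0$ gives points
$h_n$ with $\|h_n\|\le L$ at which $\psi_n$ is bounded. Every limit point of
$\delta_n$ is therefore optimal at $\theta$, and
$\nabla^2_\theta R(\theta,\delta_n)\to A(\theta)$. Expanding $R$ and $R^*$ at
$\theta$ gives
\[
\psi_n(h)=l_n(h)+\|Th\|^2+o(1)
\]
uniformly on bounded sets, where $l_n$ is affine. Since $\psi_n\ge0$, the
functions $l_n$ are bounded below on the ball of radius $L+1$. They are bounded
above at $h_n$, so their coefficients are bounded. A subsequence of $\psi_n$
thus converges locally uniformly to a nonnegative polynomial with quadratic
part $\|Th\|^2$. Such a polynomial has the form $\|Th-\beta\|^2+c$ with
$c\ge0$. This contradicts the choice of $\delta_n$.
\end{proof}

Projecting $\beta$ onto the convex set $\{Th:\|h\|\le L\}$ preserves the
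inequality. At the cost of replacing $\eta$ by $2\eta$, we may take $\beta$ to
be the first admissible point of a finite net. Applied to $\widehat\delta_n$,
this gives a bounded statistic $\widehat\beta$.

Fix a continuous $f\ge0$ with compact support in $U$, and fix $\eta>0$. Choose
a smooth probability density $\lambda$, supported in a ball of radius $L$,
whose location Fisher information satisfies
$0\prec I_\lambda\preceq\frac\eta2I(u;\theta)$ on the support of $f$. A large
dilation of the normalized square of a smooth bump function will do.

Let $\theta$ be a regular point in the support of $f$. Draw $h$ from $\lambda$
and the data from $P^n_{\theta+\eps h}$, and let $W$ be the score in $h$ of
their joint density. Integration by parts, justified by Lemma~\ref{lem:info},
gives $E\{(\widehat\beta-Th)W^\top\}=T$. The matrix Cauchy--Schwarz inequality
then yields the van Trees bound
\[
E\|\widehat\beta-Th\|^2\ge\tr\bigl[H_R(\theta)\{E(WW^\top)\}^{-1}\bigr].
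\]
By Lemma~\ref{lem:info}, $E(WW^\top)$ equals $I_\lambda$ plus an average of
members of the sets $\cI(\theta+\eps h)$. By Proposition~\ref{prop:design}, for
large $n$ it is at most $I+\eta I(u;\theta)$ for some $I\in\cI(\theta)$. The
latter matrix is $1+\eta$ times a positive-definite member of $\cI(\theta)$.
Hence
\[
\liminf_n\int2n\,E_{\theta+\eps h}\{\cE(\theta+\eps h,\widehat\delta_n)\}\,\lambda(h)\,dh
\ge\frac{\Phi^\star\{\theta,H_R(\theta)\}}{1+\eta}-2\eta .
\]
If the integral on the left is integrated against $f(\theta)\,d\theta$, the
result is $\iint f(\theta-\eps h)\lambda(h)\,dh\,\mu_n(d\theta)$, which tends
to $\int f\,d\mu$. Apply Fatou's lemma and let $\eta\to0$. We find that $\mu$,
and hence its absolutely continuous part, dominates
$\Phi^\star\{\theta,H_R(\theta)\}\,d\theta$ on $U$.

Together with \eqref{eq:sing}, this gives $\mu\ge\sB$ on $U$ and proves
Theorem~\ref{thm:main}(i). $\square$

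\section{Proof of the two-stage result}\label{supp:upper}

We first record a version of Le Cam's one-step construction with uniform tail
bounds.

\begin{lemma}\label{lem:est}
Let $a$ be a design whose components are bounded away from zero. Let
$K\subset\Theta$ be compact and let $\eta>0$. From $m$ units observed under
$a$, one can construct estimators $\bar\theta\in K$ and $\widehat\theta$ with
the following properties.
\begin{enumerate}
\item[(i)] For both estimators, the probability of an error larger than
$t/\sqrt m$ is at most $Ce^{-ct^2}$. The constants $C,c>0$ do not depend on
$t$, $m$ or $\theta\in K$.
\item[(ii)] Uniformly in $\theta\in K$,
$\sqrt m(\widehat\theta-\theta)\to N\{0,\Sigma(\theta)\}$ in distribution,
where $\Sigma$ is continuous and
$\Sigma(\theta)\preceq(1+\eta)I(a;\theta)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The model for one observed unit is identifiable and has information
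$I(a;\theta)\succ0$. By (A1), the mean $\Gamma(\theta)$ of a bounded statistic
$X$ is continuously differentiable, and its Jacobian $\dot\Gamma$ is the
covariance of $X$ with the score. At a given point of $K$, let $X$ be the score
truncated at a high level. In a neighborhood of that point, $\dot\Gamma$ is
invertible and
$\operatorname{Var}_\theta(\dot\Gamma^{-1}X)\prec(1+\eta)I(a;\theta)^{-1}$.

Cover $K$ by finitely many such neighborhoods, and stack the statistics into
one vector $X$ with mean $\Gamma$. Combine the local inverses by a partition of
unity. Since variance is convex, this gives a continuous matrix function $W$ on
$K$ with
\[
W(\theta)\dot\Gamma(\theta)=\Id,\qquad
\Sigma(\theta):=\operatorname{Var}_\theta\{W(\theta)X\}\preceq(1+\eta)I(a;\theta)^{-1}.
\]
In particular, $\|\Gamma(\theta)-\Gamma(\theta')\|\ge c\|\theta-\theta'\|$ for
sufficiently close $\theta,\theta'\in K$. The remaining pairs form a compact
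set. By identifiability, finitely many indicator statistics have means that
separate all of these pairs. Append them to $X$, with zero columns in $W$. The
inequality then holds on all of $K\times K$, with a smaller $c$.

Let $\bar X$ be the sample mean, and let $\bar\theta$ minimize
$\|\bar X-\Gamma(\cdot)\|$ over $K$. Put
$\widehat\theta=\bar\theta+W(\bar\theta)\{\bar X-\Gamma(\bar\theta)\}$. With
$D=\bar X-\Gamma(\theta)$, both errors are at most $C\|D\|$, and
$\widehat\theta-\theta=W(\theta)D+o(\|D\|)$ uniformly on $K$. Hoeffding's
inequality gives (i). The Lindeberg theorem, applied along convergent sequences
in $K$, gives (ii).
\end{proof}

The pilot uses $\bar\theta$ for the design $u$. The second stage uses
$\widehat\theta$ for the design $a_Q$, with limiting covariance $\Sigma_Q$.

\subsection*{Proof of Proposition~\ref{prop:two}}

We have $E_{\theta_Q}|a_Q|\le(1-\eta)\rho$ and
$I(a_Q;\theta_Q)\succeq(1-2\eta)I(a_Q^\star;\theta_Q)+\eta I(u;\theta_Q)$.
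Recall that the information and the mean number of queries are continuous in
$\theta$, uniformly over designs. Take $\Delta$ small, depending on $\eta$.
Then every $\theta\in K$ within distance $\Delta$ of $Q$ satisfies
$I(a_Q;\theta)\succeq(1-\eta)I(a_Q;\theta_Q)$ and
\begin{equation}\label{eq:near}
E_\theta|a_Q|\le(1-\eta/2)\rho,\qquad
\Sigma_Q(\theta)\preceq c_\eta I(a_Q^\star;\theta_Q)^{-1},\qquad
c_\eta=\frac{1+\eta}{(1-\eta)(1-2\eta)} .
\end{equation}

Suppose that Steps~2 and~3 are run with design $a_Q$ and no limit on queries.
Let $f_{n,Q}(z;\theta)$ be the resulting density of
$\sqrt n(\widetilde\theta-\theta)$. It is the expectation of a shifted
$N(0,\eta\,\Id)$ density. By Lemma~\ref{lem:est},
$f_{n,Q}(z;\theta)\le Ce^{-c\|z\|^2}$ for $\theta\in K$. For each $z$, it
converges uniformly on $K$ to the $N\{0,\Sigma_Q(\theta)+\eta\,\Id\}$ density
$f_Q(z;\theta)$.

For $0<s\le\Delta$, let $Q^s$ be the compact set of points of $K$ within
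distance $s$ of $Q$. If $\theta\in K\setminus Q^s$, the pilot selects $Q$ with
probability at most $C\exp(-cs^2\sqrt n)$. If $\theta\in Q^s$, then by
\eqref{eq:near} and Hoeffding's inequality the design $a_Q$ exceeds the budget
with exponentially small probability. The excess risk is bounded on
$K\times\cD$, and the two stages use independent units. Therefore
\[
\mu_n(K)\le\sum_Q\int\!\!\int_{Q^s}f_{n,Q}(z;\theta)\,
2n\,\cE(\theta,\delta_{\theta+z/\sqrt n})\,d\theta\,dz+o(1).
\]
By Proposition~\ref{prop:curv}(i), the inner integral is at most
$C\|z\|^2e^{-c\|z\|^2}$. By the same proposition and the compactness of $Q^s$,
its upper limit is at most $\int_{Q^s}f_Q(z;\theta)\,z^\top\sH(d\theta)z$.
Apply the reverse Fatou lemma, integrate over $z$, and let $s\to0$. The cube
boundaries are $\nu$-null, so
\begin{align*}
\limsup_n\mu_n(K)
&\le\sum_Q\int_{Q\cap K}\tr\bigl[\{\Sigma_Q(\theta)+\eta\,\Id\}\,\sH(d\theta)\bigr]\\
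&\le c_\eta\sum_Q\Phi^\star\{\theta_Q,\sH(Q)\}+\eta(1+c_\eta)\sum_Q\nu(Q).
\end{align*}
The second line uses \eqref{eq:cell} and \eqref{eq:near}.

It remains to let $\Delta\to0$. The matrix $\sH(Q)/\nu(Q)$ is the $\nu$-average
of $M$ over $Q$. These averages converge to $M$ locally in $L^1(\nu)$. Indeed,
this is clear for continuous functions, which are dense, and averaging is a
contraction. The function $\Phi^\star$ is homogeneous in $M$ and uniformly
continuous on compact sets, and the union of the cubes shrinks to $K$. Hence
\[
\sum_Q\Phi^\star\{\theta_Q,\sH(Q)\}\to\sB(K),\qquad\sum_Q\nu(Q)\to\nu(K).
\]
Since $c_\eta\to1$ as $\eta\to0$, it suffices to choose first $\eta$ and then
$\Delta$ small. $\square$

\subsection*{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

Choose compact sets $K_m\uparrow\Theta$, each contained in the interior
$K_{m+1}^\circ$ of the next, with $\sB(\partial K_m)=0$. Let $\mu_n^m$ be the
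risk measures given by Proposition~\ref{prop:two} for $K=K_m$ and $\gamma=1/m$.
For $l\le m$, apply part~(i) to the open set $K_m^\circ\setminus K_l$ and
subtract. This gives
\[
\limsup_n\mu_n^m(K_l)\le\sB(K_l)+1/m .
\]
Let $m(n)\to\infty$ so slowly that $\mu_n=\mu_n^{m(n)}$ satisfies
$\mu_n(K_l)\le\sB(K_l)+2/m(n)$ for all $l\le m(n)$ and all large $n$.

Any compact $K\subset\Theta$ lies in some $K_l^\circ$. Applying part~(i) to
$K_l^\circ\setminus K$ and subtracting again gives
$\limsup_n\mu_n(K)\le\sB(K)$. The upper bound on compact sets and the lower
bound on open sets together imply vague convergence. This proves (ii).

For (iii), write $\int\pi\,d\mu_n=\int_0^\infty\mu_n\{\pi>t\}\,dt$. By
part~(i) and Fatou's lemma, $\liminf_n\int\pi\,d\mu_n\ge\int\pi\,d\sB$ for
every sequence of procedures. This includes a sequence that comes within
$n^{-2}$ of the infimum. Part~(ii) gives the matching upper bound. $\square$

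\section{Discrete-feature calculations}\label{supp:discrete}

\subsection*{Proof of Corollary~\ref{cor:discrete}}

For fixed $y$, let $\sH^y$ be the curvature measure of the problem with
decisions $k\in\{1,\dots,g\}$ and risk $-r_k(y;\theta)$. Testing \eqref{eq:H}
against smooth functions, and using the domination in
Proposition~\ref{prop:class} together with $\sH^y\succeq0$, gives
$\sH=\sum_y\sH^y$.

Let $\Omega_k$ be the set of $\theta$ at which $r_k(y;\theta)$ is strictly
largest. It is a finite intersection of sets with $C^2$ boundary, so it has
locally finite perimeter \citep{afp2000}. Up to a $\sigma$-null set, its
boundary consists of the faces $F_{kl}(y)$, with inner normals
$b_{kl}/\|b_{kl}\|$. Almost everywhere,
$\nabla\max_kr_k=\sum_k\mathbf 1_{\Omega_k}\nabla r_k$. Differentiating this
identity gives
\[
\sH^y=\sum_{k<l}\frac{b_{kl}b_{kl}^\top}{\|b_{kl}\|}\,
\mathbf 1_{F_{kl}(y)}\,d\sigma .
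\]

Thus $\sH$ is a countable sum of singular measures, indexed by $(y,k,l)$, and
is itself singular. The densities $M_{ykl}\succeq0$ of these measures relative
to $\nu$ add up to $M$. By Proposition~\ref{prop:curv}(iii), $M$ has rank one
$\nu$-almost everywhere, so each $M_{ykl}$ is a nonnegative multiple of $M$.
Homogeneity gives
$\Phi^\star(\theta,M)=\sum_y\sum_{k<l}\Phi^\star(\theta,M_{ykl})$. Integrating
against $\pi\,d\nu$ proves the formula. $\square$

\end{document}
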